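\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Efficient Estimation at a Fixed Uniformization Tolerance in Interval-Censored Multistate Transition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multistate Markov models for panel data can be fitted by an expectation--maximization (EM) algorithm whose E-step is a truncated uniformization series. The existing efficiency theorem requires a truncation error of order $o(n^{-1/2})$, bounded intensities, and transition probabilities bounded away from zero. We remove these three requirements. A telescoping correction, costing on average one extra uniformization step per interval, makes the estimator asymptotically equivalent to exact maximum likelihood at every \emph{fixed} tolerance. The result needs only a moment condition, identifiability and nonsingular information. It covers suitably initialized EM iterates as well as the maximizer of the approximate likelihood. Without the correction, we prove that root-$n$ consistency can require an average depth of $(1/2-o(1))\log n/\log\log n$. The analysis uses a relative truncation bound that holds for every finite generator and is best possible on short intervals.
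\end{abstract}

\section{Introduction}

In a panel study of disease progression, the state of a subject is recorded at a few visits and the path between visits is missing. The standard model is a continuous-time Markov chain (CTMC) with log-linear intensities \citep{KL85,Ja11}. Treating the path as missing data leads to an EM algorithm \citep{BS05}, whose E-step can be evaluated by uniformization \citep{Je53,HJ11}. The uniformization series is infinite and must be cut at some depth $K$.

\citet{Zhu26} studies the effect of this truncation for $n$ subjects. With $\rho_K$ denoting the largest omitted Poisson tail, an iteration is shown to lower the log-likelihood by at most $O(n\rho_{K-1})$. The maximizer of the truncated likelihood is shown to be consistent if $\rho_{K_n}\to0$, and efficient if $\sqrt n\,\eta_{K_n}\to0$, where $\eta_K\ge\rho_K$ also bounds derivative errors. General results on approximate likelihoods are likewise applied by increasing the accuracy with $n$ \citep{Og17,GHOW19}. Zhu's assumptions include bounded intensities and uniformly positive transition probabilities. These exclude Gaussian covariates and visits that can be arbitrarily close together. The limit theorem also does not address the point computed by the algorithm, which in general differs from the maximizer of the truncated likelihood.

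We show that the tolerance need not decrease with $n$. After sorting the subjects, we carry the series one step further for half of them, two steps further for a quarter, and so on, and reweight the extra terms. The M-step remains a separate regression for each transition.

This gives three improvements. First, the estimator is efficient at any fixed tolerance, with an average depth that is bounded in $n$ (Theorem~\ref{thm:main}). Plain truncation cannot achieve this, even with different depths for different subjects (Theorem~\ref{thm:lower}). Second, the possible loss of log-likelihood in an iteration falls from order $n\rho_{K-1}$ to $o_p(1)$, and the iterates themselves converge geometrically to an efficient estimator (Theorems~\ref{thm:mono}--\ref{thm:main}). Third, a relative error bound (Theorem~\ref{thm:rel}) replaces the boundedness and positivity assumptions by one moment condition. This last improvement applies to the unmodified algorithm too.

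The correction combines two established ideas. Telescoping over levels of accuracy comes from multilevel Monte Carlo \citep{Gi08,RG15}. Stratifying after a one-dimensional sort is used by \citet{HO16} and \citet{GCW19}. Computational budgets for a different class of likelihoods are studied in a recent preprint \citep{Bud26}. Our passage from a small score error to efficiency follows \citet{Og17}, and the local contraction of EM is classical \citep{DLR77,BWY17}. Earlier relative error bounds are compared with ours after Theorem~\ref{thm:rel}.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:alg} defines the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material below.

\section{Model Setup}\label{sec:model}

\subsection{Continuous-time multistate transition model}

There are $S\ge2$ states. For covariates $x$, the generator $Q(x;\theta)$ has intensity $q_{rs}(x;\theta)=\exp(x^\top\beta_{rs})$ on each allowed transition $r\to s$, and zero on the others. The exit rate is $q_r=\sum_{s\ne r}q_{rs}$. The parameter $\theta=(\beta_{rs})$ ranges over a compact box $\Theta\subset\mathbb R^p$ with nonempty interior. Write $P_{ab}(t\mid x;\theta)=[e^{tQ(x;\theta)}]_{ab}$. Whether this probability is positive does not depend on $\theta$.

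\subsection{Panel observation structure}

The record $\mathcal O_i$ consists of covariates $x_i$, visit times $t_{i0}<\dots<t_{im_i}$, and observed states $Y_{i0},\dots,Y_{im_i}$. Records are independent and identically distributed. Given the covariates, the visit times and $Y_{i0}$, the path is a CTMC with generator $Q(x_i;\theta_0)$. With $\Delta t_{ij}=t_{ij}-t_{i,j-1}$, the log-likelihood is
\[
\ell_n(\theta)=\sum_{i=1}^n\sum_{j=1}^{m_i}\log P_{Y_{i,j-1},Y_{ij}}(\Delta t_{ij}\mid x_i;\theta).
\]
Its maximizer over $\Theta$ is denoted by $\hat\theta_n$.

\section{Telescoped Uniformization EM Algorithm}\label{sec:alg}

\subsection{Uniformization representation}

Fix $\kappa>1$ and choose rates $\lambda_i=\lambda(x_i)\ge\kappa\sup_{\theta\in\Theta}\max_rq_r(x_i;\theta)$. Put $\mu_{ij}=\lambda_i\Delta t_{ij}$.

Consider one interval of length $t$ with endpoints $a,b$, and drop the subscripts. The matrix $R(\vartheta)=\mathrm{Id}+Q(x;\vartheta)/\lambda$ is stochastic. The CTMC makes $N\sim\mathrm{Poisson}(\mu)$ steps of this matrix during the interval. An embedded path $\omega=(z_0,\dots,z_k)$ from $a$ to $b$, of length $|\omega|=k$, has probability
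\[
\pi_\vartheta(\omega)=e^{-\mu}\frac{\mu^k}{k!}\prod_{u=1}^kR_{z_{u-1}z_u}(\vartheta).
\]
We consider only paths of positive probability. This set does not depend on $\vartheta$.

\subsection{Complete-data likelihood}

Given $\omega$, each of the $k+1$ spacings has mean $t/(k+1)$. The conditional mean of the complete-data log-likelihood is therefore
\[
c_\theta(\omega)=\sum_{u:\,z_{u-1}\ne z_u}x^\top\beta_{z_{u-1}z_u}-\frac t{k+1}\sum_{u=0}^kq_{z_u}(x;\theta).
\]
For $K\le\infty$ define
\[
P_K=\sum_{|\omega|\le K}\pi_\vartheta(\omega),\qquad
A_K=\sum_{|\omega|\le K}c_\theta(\omega)\pi_\vartheta(\omega),\qquad
F_K(\theta,\vartheta)=\Big(\log P_K,\ \frac{A_K}{P_K}\Big).
\]
The two components of $F_K$ are the contributions of the interval to the truncated log-likelihood and to the truncated EM auxiliary function of \citet{Zhu26}.

\subsection{Telescoped E-step}

Let
\[
\rho_J(\mu)=\Pr\{\mathrm{Poisson}(\mu)>J\},\qquad
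\mu_S=(S!)^{1/(S-1)},\qquad
d(\mu)=(S-1)\lceil\mu/\mu_S\rceil .
\]
Since $\mu_S\ge S/e$, we have $d(\mu)\le S-1+e\mu$. For a tolerance $\epsilon\in(0,1]$, the base depth $K_{ij}$ is the least integer $K$ such that, with $\mu=\mu_{ij}$,
\begin{equation}\label{eq:depth}
K\ge d(\mu)+3\mu,\qquad (1+K)^4\rho_{K-d(\mu)}(\mu)\le\epsilon .
\end{equation}
Let $F_{i,l}$ be the sum of $F_{K_{ij}+l}$ over the intervals of subject $i$, and put $D_{i,l}=F_{i,l}-F_{i,l-1}$. Then
\[
\sum_iF_{i,\infty}=\big(\ell_n(\vartheta),\,G_n(\theta\mid\vartheta)\big),
\]
where $G_n$ is the exact auxiliary function. The \emph{plain scheme} approximates this pair by $(\tilde\ell_n,\tilde G_n)=\sum_iF_{i,0}$.

The \emph{telescoped scheme} is prepared once, before any iteration.
\begin{enumerate}
\item Sort the subjects by $\varphi(\mathcal O_i)$, where $\varphi$ is a fixed injective Borel map into $\mathbb R$. For example, order by the observed state sequence, and then by the interleaved binary digits of the covariates and visit times, mapped into $(0,1)$. Break ties by subject number.
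\item For $l=1,\dots,L=\lceil\log_2n\rceil$, cut the sorted list into consecutive blocks of $2^l$ subjects, the last possibly shorter. Call this partition $\mathcal B_l$.
\item Draw one uniformly random ranking of the subjects, independently of the data. Let $i(B)$ be the top-ranked member of block $B$.
\end{enumerate}
The approximation is
\begin{equation}\label{eq:tele}
(\tilde\ell_n,\tilde G_n)=\sum_{i=1}^nF_{i,0}+\sum_{l=1}^L\sum_{B\in\mathcal B_l}|B|\,D_{i(B),l}.
\end{equation}
The partitions are nested, so subject $i$ is selected exactly at levels $1,\dots,l_i$ for some $l_i\ge0$. Its intervals are evaluated to depth $K_{ij}+l_i$.

If the records are almost surely distinct, the subject numbers can serve as the ranking, because they form a uniform permutation given the sorted records. The procedure is then fully deterministic.

\subsection{M-step}

The update is $\theta^{(\nu+1)}=\tilde\Psi(\theta^{(\nu)})$, where $\tilde\Psi(\vartheta)$ maximizes $\tilde G_n(\cdot\mid\vartheta)$ over $\Theta$. In both schemes,
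\[
\tilde G_n(\theta\mid\vartheta)=\sum_{r\to s}\sum_i\big\{\tilde N_{rs,i}\,x_i^\top\beta_{rs}-\tilde T_{r,i}\exp(x_i^\top\beta_{rs})\big\},
\]
with counts $\tilde N$ and exposures $\tilde T$ that depend on $\vartheta$ but not on $\theta$. The problem thus separates into Poisson regression objectives. Under \eqref{eq:tele}, individual counts and exposures may be negative. Theorem~\ref{thm:mono} shows that the objective is nevertheless strongly concave with probability tending to one.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Regularity conditions}

Put $W_i=(1+\|x_i\|)^4\sum_{j=1}^{m_i}(1+\mu_{ij})^4$. We use three conditions.

\smallskip
(B1) $\theta_0$ is an interior point of $\Theta$.

(B2) $EW_1^2<\infty$.

(B3) $M(\theta)=E\{\ell_1(\theta)-\ell_1(\theta_0)\}$ is maximized only at $\theta_0$, and the information matrix $I=E\{\nabla\ell_1(\theta_0)\nabla\ell_1(\theta_0)^\top\}$ is nonsingular.
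\smallskip

Conditions (B1) and (B3) are also assumed by \citet{Zhu26}. Condition (A2) of that paper bounds the covariates, intensities, gaps and numbers of visits, so it implies (B2) for the smallest admissible $\lambda_i$. With that choice, (B2) also holds for Gaussian covariates when follow-up and the number of visits are bounded, however short the gaps are. Our only added conventions are that $\Theta$ is a box and that $\kappa>1$.

Constants $C$ may depend on $S,\Theta,\kappa$, the function $\lambda$ and the law of a record. They never depend on $n$, $\epsilon$ or the sample. The norm $\|f\|_{C^k}$ is the largest absolute value on $\Theta^2$ of any partial derivative of order $0,\dots,k$ of either component of $f$.

\subsection{EM algorithm theory}

\begin{theorem}[Relative transition probability approximation]\label{thm:rel}
Let $Q$ be any generator on $S$ states, let $\lambda\ge\max_rq_r$, and let $\mu=\lambda t>0$. For all states $a,b$ and all $K\ge0$,
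\[
0\le P_{ab}(t)-P_{K,ab}(t)\le\rho_{K-d(\mu)}(\mu)\,P_{ab}(t).
\]
If $\mu\le\mu_S$, the factor is $\Pr\{S-1+\mathrm{Poisson}(\mu)>K\}$. For every $S$, $K$ and $\mu\le\mu_S$, no smaller factor is valid for all generators.
\end{theorem}

Theorem~1 of \citet{Zhu26} bounds the absolute error, which does not control $\log P_{ab}$ when $P_{ab}$ is small. The closest relative results come from the steepest increase inequality $Qe^Q\le(S-1)e^Q$ \citep{OC99,Yao02}. It yields the factor $(S-1+\mu)^{K+1}/(K+1)!$; see \citet{XY08} and \citet{SGX14} for entrywise estimates of this kind. It also yields the Chernoff bound for $S-1+\mathrm{Poisson}(\mu)$, which can be better than ours on long intervals. Theorem~\ref{thm:rel} identifies the exact worst case for $\mu\le\mu_S$, and its proof does not use that inequality.

For either scheme, define the normalized error
\[
e_n=n^{-1}\big\|(\tilde\ell_n,\tilde G_n)-(\ell_n,G_n)\big\|_{C^2}.
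\]

\begin{theorem}[Uniform approximation of the likelihood and auxiliary function]\label{thm:unif}
Assume (B2).
\begin{enumerate}
\item[(a)] For the plain scheme, $Ee_n\le C\epsilon$ for all $n$ and $\epsilon$.
\item[(b)] For the telescoped scheme, $Ee_n\le C\epsilon/\sqrt n$ for all $n$ and $\epsilon$.
\item[(c)] For the telescoped scheme and any fixed $\epsilon$, $\sqrt n\,Ee_n\to0$.
\end{enumerate}
\end{theorem}

The next two theorems assume $e_n\to0$ in probability. This always holds for the telescoped scheme, and it holds for the plain scheme if $\epsilon=\epsilon_n\to0$.

\begin{theorem}[Approximate monotonicity]\label{thm:mono}
Assume (B1)--(B3) and $e_n=o_p(1)$. There is $\gamma>0$ such that, with probability tending to one, the following holds for all $\vartheta\in\Theta$: the function $\tilde G_n(\cdot\mid\vartheta)$ is $\gamma n$-strongly concave, and
\[
\ell_n(\tilde\Psi(\vartheta))\ge\ell_n(\vartheta)+\frac{\gamma n}4\|\tilde\Psi(\vartheta)-\vartheta\|^2-Cne_n^2 .
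\]
\end{theorem}

The possible loss is thus $O_p(n\epsilon_n^2)$ for the plain scheme. For the telescoped scheme it is $O_p(\epsilon^2)$, and it is $o_p(1)$ when $\epsilon$ is fixed.

\subsection{Asymptotic theory}

\begin{theorem}[Consistency and convergence of the iterates]\label{thm:cons}
Assume (B1)--(B3) and $e_n=o_p(1)$. Then $\hat\theta_n$ is consistent. There are a neighborhood $\mathcal N$ of $\theta_0$ and $\varrho\in(0,1)$, neither depending on $n$, such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] $\tilde\ell_n$ has a unique maximizer $\tilde\theta_n$, and $\|\tilde\theta_n-\hat\theta_n\|\le Ce_n$.
\item[(b)] The EM iterates have the same limit for all $\theta^{(0)}\in\mathcal N$, and $\|\theta^{(\nu)}-\hat\theta_n\|\le C(\varrho^\nu+e_n)$ for all $\nu$.
\item[(c)] For any given, sufficiently fine, finite grid in $\Theta$, the grid points maximizing $\tilde\ell_n$ lie in $\mathcal N$.
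\end{enumerate}
\end{theorem}

\begin{theorem}[Asymptotic normality at a fixed tolerance]\label{thm:main}
Assume (B1)--(B3), and use the telescoped scheme with any fixed $\epsilon\in(0,1]$. Let $\check\theta_n$ be any one of the following:
\begin{enumerate}
\item[(i)] the maximizer of $\tilde\ell_n$;
\item[(ii)] the EM iterate after at least $\log n/\log(1/\varrho)$ steps from a point of $\mathcal N$;
\item[(iii)] the result of one Newton step on $\tilde\ell_n$ from a pilot $\bar\theta_n=\theta_0+o_p(n^{-1/4})$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\sqrt n(\check\theta_n-\hat\theta_n)\overset p\to0,\qquad
\sqrt n(\check\theta_n-\theta_0)\Rightarrow N(0,I^{-1}),\qquad
-n^{-1}\nabla^2\tilde\ell_n(\check\theta_n)\overset p\to I .
\end{equation}
The expected total depth of one pass through the data satisfies
\begin{equation}\label{eq:cost}
E\sum_{i,j}(K_{ij}+l_i)\le n\,E\sum_j(K_{1j}+1)+o(n)=O(n).
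\end{equation}
For the plain scheme, \eqref{eq:main} holds under (B1)--(B3) if $\sqrt n\,\epsilon_n\to0$.
\end{theorem}

The reweighting in \eqref{eq:tele} is essential. Varying the depth between subjects is not enough.

\begin{theorem}[Necessary depth for plain truncation]\label{thm:lower}
Let $S=2$, with the single transition $1\to2$ at rate $e^\theta$, and assume (B1). Let every subject start in state $1$ and be observed once more, at time $1$. Use plain truncation with arbitrary nonrandom depths $K_1,\dots,K_n\ge1$, which may depend on $n$ and have mean $\bar K_n$. Let $\check\theta_n$ be a maximizer of the truncated likelihood or a fixed point of the truncated EM map.

If $\check\theta_n$ is consistent, then $\bar K_n\to\infty$. If $\check\theta_n-\theta_0=O_p(n^{-1/2})$, then
\[
\bar K_n\ge\Big(\frac12-o(1)\Big)\frac{\log n}{\log\log n}.
\]
The constant $1/2$ is attained.
\end{theorem}

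\subsection{Computational complexity}

Telescoping changes only the scalar weights attached to the event counts. For an interval of depth $K'$, an exposure has the form
\[
\sum_{k\le K'}v_k\sum_{u\le k}(R^u)_{ar}(R^{k-u})_{rb}=\sum_{u\le K'}(R^u)_{ar}\,h_u(r),
\qquad h_u=v_u\mathbf 1_b+Rh_{u+1},\quad h_{K'+1}=0,
\]
where $\mathbf 1_b$ is the indicator vector of $b$. The counts have the same structure. One forward and one backward sweep therefore cost $O(K'S^2)$. By \eqref{eq:cost}, a telescoped E-step has expected cost $O(n)$ for a fixed model.

A complete efficient fit also takes an expected $O(n)$ uniformization steps. Apply the grid search and $O(\log n)$ EM iterations to the first $\lceil n^{2/3}\rceil$ subjects. This gives a pilot with error $O_p(n^{-1/3})$, and Theorem~\ref{thm:main}(iii) then needs one pass through the full data.

\section{Discussion}\label{sec:disc}

With one extra step per interval on average, the distance from the exact maximum likelihood estimator falls from $O_p(\epsilon)$ to $O_p(\epsilon/\sqrt n)$. At a fixed tolerance it becomes negligible compared with the standard error.

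The results are theoretical, and we report no timings. The bounded quantity is the average depth: one subject is carried $\lceil\log_2n\rceil$ steps beyond the base depth. The gain from sorting in Theorem~\ref{thm:unif}(c) may appear slowly for high-dimensional records, although part (b) does not rely on sorting. Convergence of EM is proved from a neighborhood of $\theta_0$, and the grid that finds this neighborhood may be large when $p$ is large. Finally, we have not determined whether Theorem~\ref{thm:rel} holds with shift $S-1$ when $\mu>\mu_S$.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Sections S1--S3 prove Theorems~\ref{thm:rel}--\ref{thm:mono}. Section S4 proves Theorems~\ref{thm:cons}--\ref{thm:lower}.

\section{Transition Probability Approximation}

Put $d=S-1$ and $u_k=(R^k)_{ab}$. The first lemma deletes a loop from a path. For other bounds that depend only on the number of states, some proved by loop erasure, see \citet{NPZ14}.

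\begin{lemma}[Loop deletion]\label{lem:loop}
For every $h\ge S$,
\[
(h-d)u_h\le\sum_{m<h}\min(m+1,S)\,u_m .
\]
\end{lemma}

\begin{proof}
Give a path $(z_0,\dots,z_k)$ from $a$ to $b$ the weight $\prod_uR_{z_{u-1}z_u}$. At most $S$ of its $k+1$ positions are last visits to a state. Hence at least $(k-d)_+$ positions $v$ are followed by a return to $z_v$.

Mark one such position and delete the loop from $v$ to the first return. This gives a path from $a$ to $b$ of some length $m<k$, a mark at one of its $m+1$ positions, and a first-return loop at the marked state. These three objects determine the original marked path, and the weights multiply. The first-return loops at any state have total weight at most one. Summing over $k\le h$ gives
\[
\sum_{k\le h}(k-d)_+u_k\le\sum_{m<h}(m+1)u_m .
\]
Now use $(m+1)-(m-d)_+=\min(m+1,S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
The lower bound holds because all terms of the series are nonnegative.

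\emph{Short intervals.} Let $\mu\le\mu_S$. The upper bound is trivial for $K<d$, so let $K\ge d$. Put
\[
p_k=e^{-\mu}\mu^k/k!,\qquad g_k=p_k\{\rho_{K-d}(\mu)-\mathbf 1(k>K)\}.
\]
We must show that $\sum_ku_kg_k\ge0$.

Define $\bar u_d=\sum_{m\le d}(m+1)u_m/S$, and $\bar u_k=u_k$ for $k>d$. The sequence $\mu^m/(m+1)!$ is log-concave. It equals $1$ at $m=0$ and is at most $1$ at $m=d$. Its minimum over $0\le m\le d$ is therefore attained at $d$, so $p_m\ge(m+1)p_d/S$ in this range. Consequently
\[
\sum_{k\ge0}u_kg_k\ge\sum_{k\ge d}\bar u_kg_k .
\]

Let $U_h=\sum_{k=d}^h\bar u_k$. Lemma~\ref{lem:loop} says that $(h-d)\bar u_h\le SU_{h-1}$ for $h>d$. Equivalently, $U_h\le U_{h-1}(h+1)/(h-d)$. Hence $V_h=U_h/\binom{h+1}S$ is nonincreasing for $h\ge d$.

Since $\mu\le\mu_S\le S$, the sequence $p_k$ is nonincreasing for $k\ge d$. So $g_h-g_{h+1}$ is nonnegative for $d\le h\le K$ and nonpositive for $h>K$. Summing by parts twice,
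\begin{align*}
\sum_{k\ge d}\bar u_kg_k
&=\sum_{h\ge d}V_h\binom{h+1}S(g_h-g_{h+1})\\
&\ge V_K\sum_{h\ge d}\binom{h+1}S(g_h-g_{h+1})
=V_K\sum_{k\ge d}\binom kdg_k .
\end{align*}
The boundary terms vanish by the factorial decay of $g_k$. The last sum is zero because $\binom kdp_k=(\mu^d/d!)\,p_{k-d}$.

\emph{General intervals.} We may assume $P_{ab}(t)>0$. Then $1-P_{K,ab}/P_{ab}=\Pr(N>K\mid a,b)$. The case just proved says that, given the endpoints, $N$ is stochastically dominated by $d+\mathrm{Poisson}(\mu)$.

For general $\mu$, split the interval into $J=\lceil\mu/\mu_S\rceil$ equal pieces and condition also on the states at the division points. The $J$ event counts are then independent, and each is dominated by $d+\mathrm{Poisson}(\mu/J)$. Their sum is dominated by $Jd+\mathrm{Poisson}(\mu)$. Averaging over the intermediate states gives the bound.

\emph{Optimality.} Take the chain $1\to2\to\dots\to S$ with all intensities equal to $\delta\lambda$, and take $a=1$, $b=S$. Then $u_k=\Pr\{\mathrm{Binomial}(k,\delta)\ge d\}$. The ratio $u_k/\delta^d$ is at most $\binom kd$ and tends to it as $\delta\downarrow0$. By dominated convergence, the relative error tends to
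\[
\sum_{k>K}\binom kdp_k\Big/\sum_k\binom kdp_k=\rho_{K-d}(\mu).\qedhere
\]
\end{proof}

\section{Uniform Approximation of the EM Auxiliary Function}

Comparison of consecutive Poisson terms gives
\begin{equation}\label{eq:third}
\rho_{J+1}(\mu)\le\frac{\mu}{J+2}\,\rho_J(\mu)\le\frac13\rho_J(\mu)\qquad(J\ge3\mu).
\end{equation}
Together with $d(\mu)\le S-1+e\mu$, this shows that the depth in \eqref{eq:depth} satisfies
\begin{equation}\label{eq:Kbound}
K_{ij}\le C\{1+\mu_{ij}+\log(1/\epsilon)\}.
\end{equation}

\begin{lemma}[Increments]\label{lem:inc}
Almost surely, for all $l\ge1$,
\[
\|D_{i,l}\|_{C^3}\le C\epsilon\,l^43^{-l}W_i .
\]
Hence $F_{i,l}\to F_{i,\infty}$ in $C^3$. The second component of $F_{i,\infty}$, and all derivatives of $F_{i,\infty}$ of orders one to three, are bounded by $CW_i$.
\end{lemma}

\begin{proof}
Fix an observed interval with base depth $K$. Almost surely $P_\infty>0$. Let $k=K+l$, $\xi=1+\|x\|$ and $y=\xi(1+\mu+k)$. By Theorem~\ref{thm:rel}, \eqref{eq:depth} and \eqref{eq:third},
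\[
1-P_{k-1}/P_\infty\le3^{1-l}\epsilon(1+K)^{-4}\le1/16
\]
for all $\vartheta$. Thus $P_{k-1}>0$ and
\begin{equation}\label{eq:ratio}
(P_k-P_{k-1})/P_{k-1}\le C3^{-l}\epsilon(1+K)^{-4}.
\end{equation}

Let $\alpha$ be a multi-index in $(\theta,\vartheta)$ with $|\alpha|\le3$. Every entry of $R$ satisfies $|\partial^\alpha R_{rs}|\le C\xi^{|\alpha|}R_{rs}$. On the diagonal this uses $R_{rr}\ge1-1/\kappa$. For $|\omega|\le k$, the Leibniz rule and $tq_r\le\mu$ give
\begin{equation}\label{eq:path}
|\partial^\alpha\pi_\vartheta(\omega)|\le Cy^{|\alpha|}\pi_\vartheta(\omega),\qquad
|\partial^\alpha\{c_\theta(\omega)\pi_\vartheta(\omega)\}|\le Cy^{|\alpha|+1}\pi_\vartheta(\omega).
\end{equation}

Put $\dot P=P_k-P_{k-1}$ and $\dot A=A_k-A_{k-1}$. For $\tau\in[0,1]$ put $P^\tau=P_{k-1}+\tau\dot P$ and $A^\tau=A_{k-1}+\tau\dot A$. The bounds \eqref{eq:path} are preserved by nonnegative linear combinations. They therefore hold with $(\pi,c\pi)$ replaced by $(\dot P,\dot A)$ or by $(P^\tau,A^\tau)$. It follows that $|\partial^\alpha(1/P^\tau)|\le Cy^{|\alpha|}/P^\tau$. Differentiating the identity
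\[
F_k-F_{k-1}=\int_0^1\Big(\frac{\dot P}{P^\tau},\ \frac{\dot A}{P^\tau}-\frac{A^\tau\dot P}{(P^\tau)^2}\Big)\,d\tau
\]
now gives
\[
\|F_k-F_{k-1}\|_{C^3}\le Cy^4\sup_\vartheta\dot P/P_{k-1}.
\]
Since $\mu\le K$, we have $y\le2\xi(1+K)l$. By \eqref{eq:ratio}, the right side is at most $C\epsilon\xi^4l^43^{-l}$. Summation over the intervals proves the first claim. The increments are summable, so the pointwise convergence to $F_{i,\infty}$ holds in $C^3$.

For the last claim take $\epsilon=1$, which does not affect $F_\infty$. Then $K\le C(1+\mu)$. By \eqref{eq:path} and the quotient rule, $A_K/P_K$ and the derivatives of $F_K$ of orders one to three are bounded by $C\xi^4(1+\mu)^4$. Adding the increments completes the proof.
\end{proof}

\begin{lemma}[Sums of smooth random functions]\label{lem:sob}
Let $Z_1,\dots,Z_J$ be independent centered random functions on $\Theta^2$, with $\|Z_j\|_{C^3}\le b_j$ for constants $b_j$. Then
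\[
E\Big\|\sum_jZ_j\Big\|_{C^2}\le C\Big(\sum_jb_j^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Z=\sum_jZ_j$ and $w=2p+1$. The Sobolev embedding on the box $\Theta^2\subset\mathbb R^{2p}$ gives
\[
\|Z\|_{C^2}^w\le C\sum_{|\alpha|\le3}\int_{\Theta^2}|\partial^\alpha Z|^w .
\]
At each point, Hoeffding's inequality gives $E|\partial^\alpha Z|^w\le C(\sum_jb_j^2)^{w/2}$. Integrate and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
(a) The error of the plain scheme is $-\sum_i\sum_{l\ge1}D_{i,l}$. Apply Lemma~\ref{lem:inc}.

(b) The error of the telescoped scheme is
\[
\sum_{l=1}^LZ_l-\sum_i\sum_{l>L}D_{i,l},\qquad
Z_l=\sum_{B\in\mathcal B_l}\Big(|B|D_{i(B),l}-\sum_{i\in B}D_{i,l}\Big).
\]
The double sum has expected norm at most $Cn\epsilon2^{-L}\le C\epsilon$.

Condition on the records and fix $l$. The blocks of $\mathcal B_l$ are disjoint, so the indices $i(B)$ are independent and uniform on their blocks. The summands of $Z_l$ are therefore independent and centered. Their $C^3$ norms are at most $2^l\delta_B$, where
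\[
\delta_B=\max_{i,i'\in B}\|D_{i,l}-D_{i',l}\|_{C^3}.
\]
Lemma~\ref{lem:sob}, followed by averaging over the records, gives
\begin{equation}\label{eq:Zl}
E\|Z_l\|_{C^2}\le C2^l\Big(E\sum_{B\in\mathcal B_l}\delta_B^2\Big)^{1/2}.
\end{equation}
We have $\delta_B^2\le4\sum_{i\in B}\|D_{i,l}\|_{C^3}^2$. By Lemma~\ref{lem:inc} and (B2),
\begin{equation}\label{eq:dom}
n^{-1/2}E\|Z_l\|_{C^2}\le C\epsilon\,l^4(2/3)^l .
\end{equation}
Summing over $l$ proves (b). No independence between levels is used.

(c) Fix $l$ and put $\zeta_i=\varphi(\mathcal O_i)$. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Thus $D_{i,l}=f(\zeta_i)$ for a Borel map $f$ from $\mathbb R$ to the separable space $C^3(\Theta^2;\mathbb R^2)$. This map does not depend on $n$, and $E\|f(\zeta_1)\|_{C^3}^2<\infty$.

Let $\eta>0$. Simple functions are dense in $L^2$, and every Borel set can be approximated in measure by a finite union of intervals. Hence there is a step function $g$, constant on each of $J<\infty$ intervals partitioning $\mathbb R$, with
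\[
E\|f(\zeta_1)-g(\zeta_1)\|_{C^3}^2\le\eta .
\]
The blocks are consecutive in the sorted order, so $g(\zeta_i)$ is constant on all but at most $J$ of them. Therefore
\[
\sum_{B\in\mathcal B_l}\delta_B^2\le8\sum_{i=1}^n\|f(\zeta_i)-g(\zeta_i)\|_{C^3}^2+8J\sup\|g\|_{C^3}^2 .
\]
It follows that $\limsup_n n^{-1}E\sum_B\delta_B^2\le8\eta$. As $\eta$ is arbitrary, \eqref{eq:Zl} gives $n^{-1/2}E\|Z_l\|_{C^2}\to0$. Dominated convergence over $l$, justified by \eqref{eq:dom}, proves (c).
\end{proof}

\section{Approximate Monotonicity}

Assume (B1)--(B3) and $e_n=o_p(1)$. Put $G=EG_1$. Subscripts $1$ and $2$ on $\nabla$ refer to its two arguments.

Lemma~\ref{lem:inc} supplies integrable envelopes, so we may differentiate under expectations and use the uniform law of large numbers on a compact set. Thus
\begin{equation}\label{eq:ulln}
n^{-1}\{\ell_n-\ell_n(\theta_0)\}\to M,\qquad n^{-1}G_n\to G
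\qquad\text{in $C^2$, in probability.}
\end{equation}
The same holds for $\tilde\ell_n$ and $\tilde G_n$.

Differentiating $\sum_bP_{ab}=1$ once shows that the interval scores of a subject are martingale differences at $\theta_0$. Differentiating twice gives the conditional information identity. Hence $E\nabla\ell_1(\theta_0)=0$ and $\nabla^2M(\theta_0)=-I$.

The EM inequality \citep{DLR77} states that
\begin{equation}\label{eq:em}
\ell_n(\theta)-\ell_n(\vartheta)\ge G_n(\theta\mid\vartheta)-G_n(\vartheta\mid\vartheta).
\end{equation}
Equality holds at $\theta=\vartheta$. At interior points we therefore have
\begin{equation}\label{eq:fisher}
\nabla\ell_n(\vartheta)=\nabla_1G_n(\vartheta\mid\vartheta),\qquad
\nabla^2\ell_n(\vartheta)\succeq\nabla_{11}G_n(\vartheta\mid\vartheta).
\end{equation}
Taking expectations, and differentiating the first identity, gives
\begin{equation}\label{eq:Ic}
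I_c:=-\nabla_{11}G(\theta_0\mid\theta_0)\succeq I\succ0,\qquad
\nabla_{12}G(\theta_0\mid\theta_0)=I_c-I .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $\widehat T_r(\vartheta)$ be the exact conditional mean time that subject $1$ spends in state $r$. For a unit vector $v=(v_{rs})$,
\[
-v^\top\nabla_{11}G(\theta\mid\vartheta)v=E\sum_{r\to s}\widehat T_r(\vartheta)\,q_{rs}(x_1;\theta)\,(x_1^\top v_{rs})^2 .
\]
The event on which the integrand is positive does not depend on $(\theta,\vartheta)$. By \eqref{eq:Ic}, the expectation is positive at $(\theta_0,\theta_0)$, and hence everywhere. By continuity and compactness it is at least some $2\gamma>0$, uniformly in $v,\theta,\vartheta$. Now \eqref{eq:ulln} gives the asserted strong concavity.

Put $h=\tilde\Psi(\vartheta)-\vartheta$. Since $\tilde\Psi(\vartheta)$ maximizes a $\gamma n$-strongly concave function on a convex set,
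\[
\tilde G_n(\vartheta+h\mid\vartheta)-\tilde G_n(\vartheta\mid\vartheta)\ge\gamma n\|h\|^2/2 .
\]
Replacing $\tilde G_n$ by $G_n$ changes the left side by at most
\[
Cne_n\|h\|\le\gamma n\|h\|^2/4+C^2ne_n^2/\gamma .
\]
The result follows from \eqref{eq:em}.
\end{proof}

\section{Asymptotic Theory}

\subsection{Consistency and convergence of the iterates}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
All statements about sample quantities below hold with probability tending to one.

(a) By \eqref{eq:ulln} and (B3), all maximizers of $\ell_n$ and $\tilde\ell_n$ lie in any prescribed neighborhood of $\theta_0$. On a small ball about $\theta_0$, the Hessians of $\ell_n/n$ and $\tilde\ell_n/n$ are at most $-I/2$. Both maximizers are therefore unique and stationary. Since $\|\nabla\ell_n(\tilde\theta_n)\|\le Cne_n$, strong concavity gives $\|\tilde\theta_n-\hat\theta_n\|\le Ce_n$.

(b) Let $\Psi(\vartheta)$ maximize $G(\cdot\mid\vartheta)$ over $\Theta$. By strong concavity and \eqref{eq:ulln}, $\Psi$ is continuous and $\tilde\Psi\to\Psi$ uniformly in probability. By \eqref{eq:fisher}, $\Psi(\theta_0)=\theta_0$. Near $\theta_0$, both maps therefore take interior values. The implicit function theorem gives
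\[
D\Psi(\vartheta)=(-\nabla_{11}G)^{-1}\nabla_{12}G\quad\text{evaluated at }(\Psi(\vartheta)\mid\vartheta).
\]
The same formula holds for $\tilde\Psi$ and $\tilde G_n$. Hence $D\tilde\Psi\to D\Psi$ uniformly near $\theta_0$, in probability.

By \eqref{eq:Ic}, $D\Psi(\theta_0)=\mathrm{Id}-I_c^{-1}I$. This matrix is self-adjoint for the inner product with norm $\|v\|_*=(v^\top I_cv)^{1/2}$, and its eigenvalues lie in $[0,1)$. Choose $0<\varrho'<\varrho<1$ and a small closed $\|\cdot\|_*$-ball $\mathcal N$ about $\theta_0$ on which $\|D\Psi\|_*\le\varrho'$. The map $\Psi$ sends $\mathcal N$ into a strictly smaller concentric ball. So $\tilde\Psi$ maps $\mathcal N$ into itself and is a $\varrho$-contraction there. Its iterates converge to a unique fixed point $\theta^{(\infty)}\in\mathcal N$.

By \eqref{eq:fisher}, $\nabla_1G_n(\hat\theta_n\mid\hat\theta_n)=0$. Hence $\|\nabla_1\tilde G_n(\hat\theta_n\mid\hat\theta_n)\|\le Cne_n$, and strong concavity gives $\|\tilde\Psi(\hat\theta_n)-\hat\theta_n\|_*\le Ce_n$. Since $\hat\theta_n\in\mathcal N$,
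\[
\|\theta^{(\infty)}-\hat\theta_n\|_*\le\varrho\|\theta^{(\infty)}-\hat\theta_n\|_*+Ce_n .
\]
Combining this with $\|\theta^{(\nu)}-\theta^{(\infty)}\|_*\le C\varrho^\nu$ proves (b).

(c) We have $\sup_{\Theta\setminus\mathcal N}M<0=M(\theta_0)$. A sufficiently fine grid contains a point at which $M$ exceeds this supremum. Now apply \eqref{eq:ulln} to $\tilde\ell_n$.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The subject scores at $\theta_0$ are independent and identically distributed, with mean zero and covariance $I$. The central limit theorem, \eqref{eq:ulln} and a Taylor expansion of $\nabla\ell_n(\hat\theta_n)=0$ give $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,I^{-1})$.

Theorem~\ref{thm:unif} gives $e_n=o_p(n^{-1/2})$ for both schemes under the stated conditions. For estimators (i) and (ii), Theorem~\ref{thm:cons} then gives $\check\theta_n-\hat\theta_n=o_p(n^{-1/2})$.

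For (iii), put $H=n^{-1}\nabla^2\tilde\ell_n(\bar\theta_n)$, so that $H\to-I$ in probability. The third derivatives of $\ell_n/n$ are uniformly $O_p(1)$ by Lemma~\ref{lem:inc}. Expanding $\nabla\ell_n(\hat\theta_n)=0$ about $\bar\theta_n$ gives
\[
n^{-1}\nabla\tilde\ell_n(\bar\theta_n)=H(\bar\theta_n-\hat\theta_n)+O_p\big(e_n+\|\bar\theta_n-\hat\theta_n\|^2\big).
\]
Hence $\check\theta_n=\bar\theta_n-H^{-1}n^{-1}\nabla\tilde\ell_n(\bar\theta_n)=\hat\theta_n+o_p(n^{-1/2})$. The remaining claims in \eqref{eq:main} follow from Slutsky's theorem and \eqref{eq:ulln}.

Given the records, the expected extra depth $\sum_im_il_i$ equals
\[
\sum_{l=1}^L\sum_{B\in\mathcal B_l}\frac1{|B|}\sum_{i\in B}m_i\le\sum_im_i+L\max_im_i ,
\]
because each level has at most one short block. Since $m_i\le W_i$, we have $E\max_im_i\le(nEW_1^2)^{1/2}$. Together with \eqref{eq:Kbound} and (B2), this proves \eqref{eq:cost}.
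\end{proof}

\subsection{Necessary depth for plain truncation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $z=1-e^\theta/\lambda$, which ranges over a compact subset of $(0,1)$. Then $(R^k)_{11}=z^k$ and $(R^k)_{12}=1-z^k$. Define
\[
\Sigma_n=\sum_{i:\,Y_{i1}=2}\rho_{K_i}(\lambda).
\]

We first work conditionally on the endpoints of one interval. For an integrable decreasing sequence $h_k$,
\[
E(h_N\mid N\le K)-Eh_N=\Pr(N>K)\{E(h_N\mid N\le K)-E(h_N\mid N>K)\}\ge0 .
\]
For endpoints $1,2$, we have $\Pr(N>K)\ge(1-z)\rho_K(\lambda)$, and the term in braces is at least $\Pr(N=1)(h_1-h_2)$. In that case,
\begin{equation}\label{eq:bias}
E(h_N\mid N\le K)-Eh_N\ge c\,(h_1-h_2)\rho_K(\lambda),
\end{equation}
with $c>0$ independent of $\theta$ and $K\ge1$. We apply this to both estimating equations.

\emph{The truncated likelihood.} Its interval score is $E(h_N\mid N\le K)$ with $h_k=\partial_\theta\log(R^k)_{1b}$. For $b=1$, $h_k=-k(1-z)/z$. For $b=2$, $h_k=k/\sum_{j=0}^{k-1}z^{-j}$. Both sequences are strictly decreasing. By \eqref{eq:bias} and compactness, there is $c'>0$ with
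\[
\tilde\ell_n'(\theta)-\ell_n'(\theta)\ge c'\Sigma_n\qquad(\theta\in\Theta).
\]

\emph{The truncated EM map.} The transition count is observed, and so is the exposure when $b=1$. When $b=2$ and $N=k$, the jump occurs at step $u\in\{1,\dots,k\}$ with probability proportional to $z^u$. The mean exposure is the mean of $u/(k+1)$. Write $z=e^{-2y}$ and differentiate the logarithm of
\[
\sum_{u=1}^ke^{-2yu}=e^{-(k+1)y}\,\frac{\sinh(ky)}{\sinh y}.
\]
This gives the mean exposure
\[
h_k=\frac12-\frac{f(k)-f(-1)}{2(k+1)},\qquad f(v)=v\coth(vy).
\]
The function $f$, extended continuously at zero, is strictly convex on $\mathbb R$, because $(w\coth w)''=2(w\coth w-1)/\sinh^2w>0$. Its chord slopes from $-1$ increase, so $h_k$ is strictly decreasing. By \eqref{eq:bias} and \eqref{eq:fisher}, after reducing $c'$ if necessary,
\[
\nabla_1\tilde G_n(\theta\mid\theta)-\ell_n'(\theta)\le-c'\Sigma_n
\]
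at interior points.

\emph{Conclusion.} A consistent $\check\theta_n$ is interior with probability tending to one, and then solves its estimating equation. In either case,
\begin{equation}\label{eq:sigma}
c'\Sigma_n\le|\ell_n'(\check\theta_n)|\le O_p(\sqrt n)+Cn|\check\theta_n-\theta_0| .
\end{equation}
Let $a_n(k)$ be the proportion of subjects with $K_i\le k$. For any nonrandom sequence $k=k_n$, Chebyshev's inequality gives
\[
\Sigma_n\ge n\rho_k(\lambda)\{a_n(k)\Pr(Y_{11}=2)-o_p(1)\}.
\]
Under consistency, \eqref{eq:sigma} gives $\Sigma_n=o_p(n)$. Hence $a_n(k)\to0$ for every fixed $k$, and $\bar K_n\to\infty$.

Under root-$n$ consistency, $\Sigma_n=O_p(\sqrt n)$. Fix $\eta\in(0,1/2)$ and take $k_n=\lfloor(1/2-\eta)\log n/\log\log n\rfloor$. Since $\log\rho_k(\lambda)\sim-k\log k$, we have $\rho_{k_n}(\lambda)=n^{-1/2+\eta+o(1)}$. Hence $a_n(k_n)\to0$ and $\bar K_n\ge(1-o(1))k_n$. Letting $\eta\downarrow0$ proves the lower bound.

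Finally, this model satisfies (B2) and (B3). The plain scheme with $\epsilon_n=n^{-1/2}/\log n$ has depth $(1/2+o(1))\log n/\log\log n$, and it is efficient by Theorem~\ref{thm:main}.
\end{proof}

\end{document}
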